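# Horizon-Free Technology Sampling for Multi-Stage Stochastic Generation Expansion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-stage stochastic capacity expansion models are usually made tractable by limiting how decisions adapt to the scenario tree. We show that one can instead discard most of the candidate technologies and keep full adaptivity. Suppose capacity is divisible, and replace the build limits by independent unbiased estimates, most of which may be zero. Then non-anticipative rules translate every expansion path of either model into a path of the other. In any seminorm, the expected worst-case error of these rules is at most six times the expected error of the sample on a single plan, the one that builds everything. The bound is tight up to this constant and does not involve the horizon or the stochastic process. For example, $O(\varepsilon^{-2}\log M)$ technologies reproduce $M$ bounded linear capacity measures along all paths, to within $\varepsilon$ times the total candidate capacity. We apply the result to integer generation expansion planning with finite-state Markov uncertainty and discounted investment prices that are not expected to rise. We obtain a randomized additive approximation scheme that runs in polynomial time at fixed accuracy, for any number of periods, technologies and fuels.

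**Keywords:** generation expansion planning, multi-stage stochastic optimization, sampling, approximation algorithm

## 1 Introduction

Generation expansion planning (GEP) decides which power plants to build, and when, under uncertain demand and fuel prices. Its multi-stage formulation is large in two ways. The scenario tree grows exponentially with the horizon, and the number of possible installed systems grows exponentially with the number of technologies. The latter number is large whenever candidate sites with different costs or output profiles are modeled separately.

One line of work compresses the tree. Huang and Ahmed (2009) bound the gap between the two-stage and multi-stage models by decomposing them by technology. Zou et al. (2016) extend this analysis to a *partially adaptive* (PA) model, whose plan stops adapting after a critical period. They also build a multi-stage solution by solving PA models recursively, with a guarantee that requires, among other conditions, equal or nearly equal generation costs. Basciftci et al. (2019) and Wang et al. (2026) study other limits on plan revisions.

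A second line keeps full adaptivity and uses convexity. Leclère (2026) gives an iteration bound for stochastic dual dynamic programming that is polynomial in the horizon and exponential in the state dimension. Zhang and Jaillet (2025) and Cetin et al. (2025) compute decisions on the fly from a simulator, with additive error guarantees. These methods solve convex problems or relaxations, and do not cover large indivisible investments.

A third line reduces the number of variables, by aggregation (Zipkin 1980; Palmintier and Webster 2014) or by sampling columns (Akchen and Mišić 2020). For one period, sampling technologies amounts to approximating a zonotope by one with few generators, which is well understood (Bourgain et al. 1989; Talagrand 1990). Several periods raise a new difficulty. Every system that can be built from one list of technologies may have a close counterpart in the other list. But the counterpart chosen today cannot be dismantled, and it must remain extendable whatever happens later.

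We show that for a random sample this difficulty costs only an absolute constant. Our contributions are as follows.

1. We prove a comparison inequality for single-technology investment problems (Theorem 1). The optimal values of all such problems with normalized profits, over all trees of all depths, have at most twice the Rademacher average of the underlying linear functions. These values are computed by deep rectifier networks with nonnegative hidden weights. The known square-root-rate bounds for general $\ell_1$-bounded networks grow with the depth (Golowich et al. 2018). Irreversibility lets us remove the depth altogether.

2. We deduce that, for divisible capacity, an independent sample of technologies tracks all expansion paths essentially as well as it reproduces the fully built system (Theorem 2). One sample therefore approximates the two-stage, PA and multi-stage values on every scenario tree simultaneously. The costs need not be convex, but must be Lipschitz in the chosen seminorm. Translating plans in fixed proportions, as is done with clusters, can require doubly exponentially more representatives (Proposition 3).

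3. We give a randomized additive approximation scheme for the integer GEP model of Zou et al. (2016) (Theorem 3). It assumes finite-state Markov uncertainty and discounted investment prices that are not expected to rise. Unit sizes, build limits, demands and generation costs are arbitrary. The error is $\varepsilon$ times the expected cost of building and running all candidate capacity at the highest prices, and does not depend on the penalty for unmet demand.

Section 2 develops the model. Section 3 analyzes the sampled model, Section 4 presents the algorithm, and Section 5 concludes. All proofs are in the Supplement.

## 2 Model development

We first state a general capacity expansion model, then specialize it to GEP, and finally define how two lists of technologies are compared. For a vector $x$, we write $x^+$ for its componentwise positive part and $|x|$ for its $\ell_1$ norm. The $i$th unit vector is $e_i$.

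### 2.1 General capacity expansion planning problem

There are $I$ technologies. A *catalogue* is a vector $w\in\mathbb R^I_+$ of build limits. A *path in $w$* is a finite sequence of cumulative capacities $0\le x_1\le\dots\le x_t\le w$.

Consider a finite scenario tree with $T$ periods, scenarios $\xi$ and filtration $(\mathcal F_t)$. Let $\Psi(\xi;x)$ be the total discounted cost of path $x$ in scenario $\xi$. The PA model with critical period $\mu$ is

$$
v(\mu,w)=\min\big\{\mathbb E\,\Psi(\xi;x):\ x \text{ is a path in } w,\ x_t \text{ is } \mathcal F_{\min(t,\mu)}\text{-measurable}\big\}. \tag{2.1}
$$

The choice $\mu=1$ gives the two-stage model and $\mu=T$ the multi-stage model. Put $\mathrm{Gap}(\mu,w)=v(\mu,w)-v(T,w)$.

### 2.2 The GEP problem

Capacities are now measured in MW, and $x^0$ is the existing capacity. In period $t$, let $a_t\in\mathbb R^I_+$ be the discounted investment prices. Sub-period $k$ has discounted duration $h_{tk}$, demand $d_{tk}$ and generation costs $b_{tk}\in\mathbb R^I_+$. All these data may be random. Unmet demand costs $q$ per unit. Dispatching in merit order, with $x_0=0$, gives

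$$
\Psi(\xi;x)=\sum_t a_t^\top(x_t-x_{t-1})+\sum_{t,k}h_{tk}\int_0^q\Big(d_{tk}-\sum_{i:\,b_{itk}\le\lambda}(x^0_i+x_{it})\Big)^+d\lambda. \tag{2.2}
$$

In the *integer* model, $w_i$ and $x_{it}$ are multiples of a unit size $\sigma_i$. This is model (2.1) of Zou et al. (2016) with the operating variables eliminated. Capacity is divisible until Section 4.

### 2.3 Tracking one catalogue by another

Fix a seminorm on $\mathbb R^I$ and write it as

$$
\|x\|=\max_{g\in\mathcal G}g^\top x,
$$

where $\mathcal G$ is compact, convex and symmetric. A bounded set of vectors, called *tests*, generates the seminorm $\sup_g|g^\top x|$. Typical tests measure invested capital, output in a given hour, or capacity with generation cost below a given level.

**Definition 1.** A *tracking rule from $w$ to $w'$ with error $\eta$* assigns a vector $y_t$ to every path $(x_1,\dots,x_t)$ in $w$, of every length, so that $(y_1,\dots,y_t)$ is a path in $w'$ and $\|x_t-y_t\|\le\eta$. Let $d(w,w')$ be the infimum of such errors, and put

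$$
D(w,w')=d(w,w')+d(w',w).
$$

A rule sees only the decisions made so far. It knows neither the horizon nor the probabilities, and so it preserves every information structure in (2.1).

**Proposition 1.** *Suppose $|\Psi(\xi;x)-\Psi(\xi;y)|\le\Lambda(\xi)\max_t\|x_t-y_t\|$ for all paths $x,y$. Then for every $\mu$, both $|v(\mu,w)-v(\mu,w')|$ and $|\mathrm{Gap}(\mu,w)-\mathrm{Gap}(\mu,w')|$ are at most $\mathbb E[\Lambda]\,D(w,w')$.*

For (2.2), set $a_{T+1}=0$. Take as tests the indicator vectors of the sets $\{i:b_{itk}\le\lambda\}$ and the nonzero vectors $a_t-a_{t+1}$, scaled to unit maximum norm. Then

$$
\Lambda=\sum_t\|a_t-a_{t+1}\|_\infty+q\sum_{t,k}h_{tk}
$$

is valid. The tests do not depend on demands or probabilities.

## 3 Performance of the sampled model

We now bound $D(w,w')$ when $w'$ is a random sparse estimate of $w$. We first express $d(w,w')$ through single-technology problems. We then bound the complexity of their optimal values, uniformly over all trees. Symmetrization then gives the main result.

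### 3.1 Decomposition by technology

Consider any finite rooted tree. Give each node $n$ a vector $g_n\in\lambda_n\mathcal G$, where $\lambda_n\ge0$ and $\sum_n\lambda_n\le1$. We read $g_{in}$ as the probability-weighted profit from owning one unit of technology $i$ at node $n$. The best irreversible investment in that unit earns

$$
V_i=\max\Big\{\sum_n g_{in}z_n:\ 0\le z_n\le1,\ \ z_n\le z_m \text{ for each child } m \text{ of } n\Big\}. \tag{3.1}
$$

This optimal stopping problem is a priced version of the single-technology subproblem in Huang and Ahmed (2009) and Zou et al. (2016). Let $\mathcal V$ be the set of all vectors $V=(V_i)$ obtained from all such trees and profits.

**Proposition 2.** *We have $d(w,w')=\sup_{V\in\mathcal V}V^\top(w-w')$, and some tracking rule attains this error.*

This is a dynamic analogue of the duality for deficiency in Le Cam (1964).

### 3.2 A comparison inequality for single-technology problems

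Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs. Throughout, $\Phi:\mathbb R\to\mathbb R_+$ is any convex nondecreasing function.

**Theorem 1.** *There is a compact convex set $\mathcal R\ni0$ such that $\mathcal V\subseteq\mathcal G+\mathcal R$ and, for all technologies $i_1,\dots,i_N$ and reals $c_1,\dots,c_N$,*

$$
\mathbb E\,\Phi\Big(\max_{f\in\mathcal R}\sum_j\zeta_jc_jf_{i_j}\Big)\le\mathbb E\,\Phi\Big(\Big\|\sum_j\zeta_jc_je_{i_j}\Big\|\Big). \tag{3.2}
$$

The two summands of $V$ are the value of building at once and the value of the option to wait. The option value is obtained by repeatedly adding a profit and taking a positive part.

The contraction principle handles this recursion if the weights $\lambda_n$ are fixed in advance. Here they may be chosen after the signs are seen, and a union bound over the choices would depend on the depth. The key observation is that one step of the recursion equals many smaller steps in the same direction. In the limit, all trees can therefore be run with one common step size, and no choice of weights remains.

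### 3.3 Upper and lower bounds for $D(w,w')$

**Theorem 2.** *For every seminorm and all catalogues, $D(w,w')\ge\|w-w'\|$. Moreover:*

*(i) If $w'$ is a random catalogue with independent coordinates and $\mathbb Ew'=w$, then $\mathbb E\,\Phi(D(w,w'))\le\mathbb E\,\Phi(6\|w-w'\|)$. In particular,*

$$
\mathbb E\|w-w'\|\ \le\ \mathbb E\,D(w,w')\ \le\ 6\,\mathbb E\|w-w'\|. \tag{3.3}
$$

*(ii) Let $U=|w|>0$. Draw $i_1,\dots,i_N$ independently from the distribution $w/U$, and put $w'=\frac UN\sum_je_{i_j}$. Then*

$$
\mathbb E\,D(w,w')\le\frac{8U}N\,\mathbb E\Big\|\sum_j\zeta_je_{i_j}\Big\|.
$$

The outer terms of (3.3) compare only the two fully built systems. The middle term covers all paths of all lengths, including paths chosen with knowledge of the sample. Static sampling bounds thus carry over to the multi-stage model.

**Corollary 1.** *Let $0<\varepsilon\le1$.*

*(a) If the seminorm is generated by $M$ tests in $[-1,1]^I$, the sample in Theorem 2(ii) has $\mathbb ED\le8U\sqrt{2\ln(2M)/N}$.*

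*(b) Suppose generation costs are $\beta_i^\top p$ for a price vector $p\in\mathbb R^k$. Let the tests be the indicators of the sets $\{i:\beta_i^\top p\le\lambda\}$, for all $p$ and $\lambda$. Then $N=O(k/\varepsilon^2)$ draws give $\mathbb ED\le\varepsilon U$.*

*(c) Suppose $w>0$ and technology $i$ contributes a nonzero positive semidefinite $m\times m$ matrix $L_i$. Put $L=\sum_iw_iL_i$, and let $\|x\|$ be the least $\eta$ with $-\eta L\preceq\sum_ix_iL_i\preceq\eta L$. Then there is a random catalogue with $O(m\log(2m)/\varepsilon^2)$ nonzero entries in expectation and $\mathbb ED\le\varepsilon$.*

Part (a) covers renewable sites with arbitrary output profiles over $M$ hours. Part (b) tracks the whole supply curve under all fuel prices. Part (c), applied to the Laplacians of candidate transmission lines, is a multi-stage version of the sparsifiers of Spielman and Srivastava (2011).

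A familiar way to translate a plan is to spread each representative over a cluster in fixed proportions. Call a rule from $w'$ to $w$ *proportional* if it maps $x$ to $\sum_jx_jK_j$ for fixed probability vectors $K_j$. Such rules cannot achieve the bounds above.

**Proposition 3.** *Let the technologies be the vectors in $\{-1,1\}^M$, each with limit $2^{-M}$, and let the tests be the $M$ coordinates. Suppose $|w'|=1$ and some proportional rule from $w'$ to $w$ has error at most $1/4$. Then $w'$ has at least $e^{M/8}$ nonzero entries.*

For the same instance and error, Corollary 1(a) needs only $O(\log M)$ technologies.

## 4 An approximation algorithm for the integer multi-stage GEP model

Consider the integer model of Section 2.2 with $\mu=T$. We allow $q=\infty$, and assume that the optimal value $v^{\rm MS}$ is finite. We make two further assumptions.

* **(A1)** The data of period $t$ are determined by the state of a finite Markov chain. The input lists the states and transition probabilities of each period.
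* **(A2)** Discounted investment prices are not expected to rise: $\mathbb E[a_{t+1}\mid\mathcal F_t]\le a_t$.

An explicit scenario tree satisfies (A1). So does a recombining lattice, whose tree is exponentially larger than the input. Assumption (A2) lets each technology have its own price process. Define

$$
U=|w|,\qquad \Gamma=\mathbb E\Big[\max_t\|a_t\|_\infty+\sum_{t,k}h_{tk}\|b_{tk}\|_\infty\Big].
$$

### 4.1 Algorithm description

In this section the tests are the nonzero price vectors $a_t$, scaled to unit maximum norm, and the indicators of the sets $\{i:b_{itk}\le\lambda\}$, over all states and sub-periods. They lie in $[0,1]^I$ and include the all-ones vector. Their number $M$ is polynomial in the input length. Given $0<\varepsilon\le1$, put

$$
\alpha=\frac1{\lceil8/\varepsilon\rceil},\qquad J=\alpha^{-2},\qquad \rho=\sqrt{\frac{\ln(2M(J+1))}{2N}},
$$

where the integer $N=O(\varepsilon^{-6}\log(2M/\varepsilon))$ is chosen so that $\rho\le\varepsilon/(108J)$.

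Call technology $i$ *large* if $\sigma_i>U/N$ and *small* otherwise. There are fewer than $N$ large units in total. Let $w^\circ$ be the restriction of $w$ to the small technologies.

The following procedure translates an integer path $x$ in a catalogue $w^1$ into an integer path $z$ in a catalogue $w^2$ with the same total capacity. Here $\sigma_i$ denotes the unit size in $w^2$.

**Procedure Translate.** Draw independent uniform numbers $\theta_i\in[0,1)$ once. Then, in each period $t$:

1. *Batch.* Call $t$ an event if $\lfloor J|x_t|/U\rfloor$ increases. Let $\bar x_t$ be the value of $x$ at the latest event, or $0$ if there has been none.
2. *Track.* Let $y_t$ be the output of a tracking rule on the sequence of event values, or $0$ if there has been no event.
3. *Round.* Put $y'_t=(1-\alpha)y_t+\alpha w^2$ and $\hat y_{it}=\sigma_i\lfloor y'_{it}/\sigma_i+\theta_i\rfloor$.
4. *Protect.* Put $z_t=\hat y_t$ until the first period with $|\hat y_t|<|x_t|$. From that period on, put $z_t=w^2$.

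**Algorithm 1.**

1. Draw $N$ technologies independently in proportion to $w^\circ$. Give each draw one indivisible unit of size $|w^\circ|/N$, and call the resulting catalogue $w'$. If $w^\circ=0$, put $w'=0$.
2. By dynamic programming, solve the integer multi-stage model whose candidates are the large units and $w'$.
3. By linear programming, find a rule of least error from $w'$ to $w^\circ$ on the integer paths with at most $J$ terms.
4. Run the policy of Step 2 on the observed states. Build its large units as prescribed, and translate its small units with the rule of Step 3.

### 4.2 Performance of Algorithm 1

**Theorem 3.** *Under (A1) and (A2), Algorithm 1 returns a feasible integer multi-stage policy. Its expected cost, over the scenarios and the algorithm's random choices, is at most*

$$
v^{\rm MS}+\varepsilon U\Gamma.
$$

*On an input of length $\ell$, its running time is $(\ell/\varepsilon)^{O(\varepsilon^{-6}\log(2/\varepsilon))}$.*

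On any class of instances with $U\Gamma=O(v^{\rm MS})$, this is a randomized polynomial-time approximation scheme in the usual multiplicative sense.

Some such condition is necessary. Take $T=1$, and let all unit sizes, limits and prices equal one. For each element of a set cover instance, create a sub-period with unit demand and duration. Let generation be free for the technologies that cover the element, and let all other generation and unmet demand cost $I+1$. Then $v^{\rm MS}$ is the size of a minimum cover, and $U\Gamma$ is polynomially bounded. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the running time in Theorem 3 therefore cannot be made polynomial in $1/\varepsilon$. Nor can a polynomial-time algorithm achieve a constant ratio on all instances (Raz and Safra 1997).

## 5 Concluding remarks

For divisible and irreversible capacity, an independent sample of technologies that represents the fully built system also represents every adaptive way of building it. The loss is an absolute constant, whatever the horizon. With few technologies, Markov models can be solved by dynamic programming, and this yields an additive approximation scheme for integer GEP that keeps full adaptivity.

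The errors are measured relative to the whole catalogue, so they are informative when a substantial share of it is used. The exponent in Theorem 3 is far too large for direct use, and we report no computational experiments. We do not know whether (3.3) extends to sites that can be developed in several mutually exclusive ways.

## Supplement

We use two standard facts.

**Contraction principle** (Ledoux and Talagrand 1991, inequality (4.20); Boucheron et al. 2013, Theorem 11.6). If $Z\subset\mathbb R^N$ is bounded and each $\varphi_j$ is 1-Lipschitz with $\varphi_j(0)=0$, then

$$
\mathbb E\,\Phi\Big(\sup_{z\in Z}\sum_j\zeta_j\varphi_j(z_j)\Big)\le\mathbb E\,\Phi\Big(\sup_{z\in Z}\sum_j\zeta_jz_j\Big).
$$

**Maximal inequality** (Boucheron et al. 2013, Chapter 2). Suppose each of $K$ random variables is a sum of independent centered terms, which lie in intervals whose squared lengths add up to at most $s^2$. Then their maximum has expectation at most $s\sqrt{(\ln K)/2}$.

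### Proof of Proposition 1

Apply a rule from $w$ to $w'$ with error $\eta$ to an optimal solution $x$ of (2.1), scenario by scenario. The output $y_t$ is a function of $x_1,\dots,x_t$, so it is $\mathcal F_{\min(t,\mu)}$-measurable. Hence $v(\mu,w')\le v(\mu,w)+\eta\,\mathbb E\Lambda$. Taking the infimum over rules and exchanging the catalogues gives

$$
-\mathbb E[\Lambda]\,d(w',w)\le v(\mu,w')-v(\mu,w)\le\mathbb E[\Lambda]\,d(w,w').
$$

This interval contains $0$, has length $\mathbb E[\Lambda]\,D(w,w')$, and is the same for $\mu$ and $T$. Both claims follow. ∎

### Proof of Proposition 2

Let $\eta^*=\sup_{V\in\mathcal V}V^\top(w-w')$. For a finite rooted tree, let $X(w)$ be the set of families $(x_n)$ that lie in $[0,w]$ and are nondecreasing along every branch. These constraints separate by technology, so

$$
\max_{x\in X(w)}\sum_ng_n^\top x_n=V^\top w. \tag{S.1}
$$

*Lower bound.* Fix a tree and profits, and let $x$ attain (S.1). Applying a rule with error $\eta$ along the branches gives some $y\in X(w')$. Then

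$$
V^\top(w-w')\le\sum_ng_n^\top(x_n-y_n)\le\eta\sum_n\lambda_n\le\eta.
$$

Thus $d(w,w')\ge\eta^*$.

*Upper bound.* Fix a finite tree and any $x\in X(w)$. The admissible profit families $(g_n)$ form a compact convex set. By the minimax theorem and (S.1),

$$
\min_{y\in X(w')}\max_n\|x_n-y_n\|
=\max_{(g_n)}\min_{y\in X(w')}\sum_ng_n^\top(x_n-y_n)
=\max_{(g_n)}\Big(\sum_ng_n^\top x_n-V^\top w'\Big)\le\eta^*.
$$

A rule with error $\eta^*$ is a point of a product of copies of $[0,w']$, one for each finite path in $w$, that satisfies a family of closed constraints. Any finitely many of these constraints involve finitely many paths. Together with their prefixes, these paths form a finite tree, whose root is the empty path with $x=0$. The last display shows that those constraints can be met. By Tychonoff's theorem, all the constraints can be met at once. ∎

### Proof of Theorem 1

For $\beta\in[0,1]$, $g\in\mathcal G$ and $f\ge0$, define

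$$
P_{\beta,g}f=\big(\beta f+(1-\beta)g\big)^+.
$$

*Step 1: subdividing a step.* We claim that

$$
P_{\beta,g}P_{\gamma,g}f=P_{\beta\gamma,g}f. \tag{S.2}
$$

Consider one coordinate, and let $r=\gamma f+(1-\gamma)g$. The left side is $(\beta r^++(1-\beta)g)^+$ and the right side is $(\beta r+(1-\beta)g)^+$. They agree if $r\ge0$. If $r<0$, then $g<0$ because $f\ge0$, and both sides vanish.

*Step 2: a fixed step size.* Fix $\beta\in(0,1)$ and put

$$
\mathcal R_\beta^0=\{0\},\qquad \mathcal R_\beta^{k+1}=\operatorname{conv}\{P_{\beta,g}f:\ f\in\mathcal R^k_\beta,\ g\in\mathcal G\}.
$$

Since $0\in\mathcal G$, we have $\mathcal R^0_\beta\subseteq\mathcal R^1_\beta$, and by induction the sets increase with $k$. All their coordinates lie between $0$ and $\max_{g\in\mathcal G}\|g\|_\infty$. Let $\mathcal R_\beta$ be the closure of their union. It is the smallest closed convex subset of $\mathbb R^I_+$ that contains $0$ and is invariant under all maps $P_{\beta,g}$ with $g\in\mathcal G$.

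By symmetry of the signs, assume $c_j\ge0$. For a bounded set $\mathcal A$, write $S(\mathcal A)=\sup_{f\in\mathcal A}\sum_j\zeta_jc_jf_{i_j}$. Convex hulls and closures do not change $S$. Apply the contraction principle with $\varphi_j(z)=z^+$, and then the convexity of $\Phi$:

$$
\mathbb E\,\Phi\big(S(\mathcal R^{k+1}_\beta)\big)
\le\mathbb E\,\Phi\big(\beta S(\mathcal R^k_\beta)+(1-\beta)S(\mathcal G)\big)
\le\beta\,\mathbb E\,\Phi\big(S(\mathcal R^k_\beta)\big)+(1-\beta)\,\mathbb E\,\Phi\big(S(\mathcal G)\big).
$$

We have $S(\mathcal R^0_\beta)=0\le S(\mathcal G)$. Induction and monotone convergence give

$$
\mathbb E\,\Phi\big(S(\mathcal R_\beta)\big)\le\mathbb E\,\Phi\big(S(\mathcal G)\big). \tag{S.3}
$$

*Step 3: all step sizes.* Let $\beta_l=2^{-1/2^l}$, so that $\beta_{l+1}^2=\beta_l$. By (S.2), $\mathcal R_{\beta_{l+1}}$ is invariant under every $P_{\beta_l,g}$, and hence contains $\mathcal R_{\beta_l}$. Let $\mathcal R$ be the closure of this increasing union. It is compact and convex. By (S.3) and monotone convergence, it satisfies (3.2).

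By (S.2) again, $\mathcal R$ is invariant under $P_{\beta,g}$ whenever $\beta$ is a positive integer power of some $\beta_l$. These numbers are dense in $[0,1]$. Since $P_{\beta,g}f$ is continuous in $\beta$, the set $\mathcal R$ is invariant for every $\beta\in[0,1]$.

*Step 4: option values lie in $\mathcal R$.* Fix a tree and profits. Let $G_n$ and $\Lambda_n$ be the sums of $g_m$ and $\lambda_m$ over the subtree rooted at $n$. Let $V_n$ be the vector of values (3.1) for this subtree, and let $\mathcal C(n)$ be the set of children of $n$.

Every feasible $z$ in (3.1) is an average of the feasible binary solutions $\mathbf 1\{z_n>\theta\}$, $0\le\theta<1$. So it is optimal either to build at $n$ or to wait. Componentwise,

$$
V_n=\max\Big(G_n,\sum_{m\in\mathcal C(n)}V_m\Big).
$$

The vectors $f_n=V_n-G_n$ therefore satisfy

$$
f_n=\Big(\sum_{m\in\mathcal C(n)}f_m-g_n\Big)^+.
$$

We show by induction from the leaves that $f_n\in\Lambda_n\mathcal R$. This is clear if $\Lambda_n=0$. Otherwise, convexity of $\mathcal R$ gives $\sum_mf_m=(\Lambda_n-\lambda_n)f$ for some $f\in\mathcal R$. Symmetry of $\mathcal G$ gives $-g_n=\lambda_ng$ for some $g\in\mathcal G$. With $\beta=1-\lambda_n/\Lambda_n$, we obtain $f_n=\Lambda_nP_{\beta,g}f\in\Lambda_n\mathcal R$.

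At the root $\Lambda_n\le1$, so $f_n\in\mathcal R$ and $G_n\in\mathcal G$. Hence $V\in\mathcal G+\mathcal R$. ∎

### Proof of Theorem 2

One-node trees show that $g^+\in\mathcal V$ for all $g\in\mathcal G$. By Proposition 2,

$$
g^\top(w-w')=(g^+)^\top(w-w')+((-g)^+)^\top(w'-w)\le D(w,w').
$$

Maximizing over $g$ gives the lower bound.

For the upper bounds, put $H(x)=\max_{f\in\mathcal R}f^\top x$. Proposition 2 and Theorem 1 give

$$
D(w,w')\le2\|w-w'\|+H(w-w')+H(w'-w). \tag{S.4}
$$

Let $w''$ be an independent copy of $w'$.

(i) The coordinates of $w''-w'$ are independent and symmetric, so multiplying them by independent signs does not change their joint law. Apply Jensen's inequality, then (3.2) conditionally on $w'$ and $w''$, and then the triangle inequality and convexity:

$$
\mathbb E\,\Phi\big(H(\pm(w-w'))\big)\le\mathbb E\,\Phi\big(H(w''-w')\big)\le\mathbb E\,\Phi\big(\|w''-w'\|\big)\le\mathbb E\,\Phi\big(2\|w-w'\|\big).
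$$

The right side of (S.4) is the average of $6\|w-w'\|$, $3H(w-w')$ and $3H(w'-w)$. The claim follows from the convexity of $\Phi$ and the last display applied to $\Phi(3\,\cdot)$.

(ii) Put $Z=\frac UN\sum_j\zeta_je_{i_j}$. Exchanging the $j$th draws of $w'$ and $w''$ does not change their joint law. Jensen's inequality, the subadditivity of $H$ and (3.2) then give

$$
\mathbb EH(\pm(w-w'))\le\mathbb EH(w''-w')\le2\,\mathbb EH(Z)\le2\,\mathbb E\|Z\|.
$$

In the same way, $\mathbb E\|w-w'\|\le2\,\mathbb E\|Z\|$. Substituting into (S.4) gives $\mathbb ED\le8\,\mathbb E\|Z\|$. ∎

### Proof of Corollary 1

(a) Condition on the draws. The maximal inequality with $K=2M$ and $s^2=4N$ gives $\mathbb E\|\sum_j\zeta_je_{i_j}\|\le\sqrt{2N\ln(2M)}$. Apply Theorem 2(ii).

(b) The sets are cut out by half-spaces in $\mathbb R^k$, so their VC dimension is at most $k+1$. For a family of VC dimension $\nu\ge1$ and any $N$ points, $\mathbb E\sup_A|\sum_j\zeta_j\mathbf 1_A(i_j)|\le C\sqrt{\nu N}$ with an absolute constant $C$ (Wainwright 2019, Example 5.24). Apply Theorem 2(ii).

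(c) Restrict all matrices to the range of $L$, and put $\tilde L_i=L^{-1/2}L_iL^{-1/2}$. Then $\|x\|$ is the operator norm of $\sum_ix_i\tilde L_i$. Let $\pi_i=\min(1,Nw_i\operatorname{tr}\tilde L_i/m)$, so that $\sum_i\pi_i\le N$. Independently for each $i$, set $w'_i=w_i/\pi_i$ with probability $\pi_i$, and $w'_i=0$ otherwise.

The matrices $Y_i=(w'_i-w_i)\tilde L_i$ are independent, symmetric and centered. Each has norm at most $m/N$, and so does $\sum_i\mathbb EY_i^2$. Under these conditions, the matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1) states that

$$
\mathbb E\Big\|\sum_iY_i\Big\|_{\rm op}\le\sqrt{\frac{2m\ln(2m)}N}+\frac{m\ln(2m)}{3N}.
$$

Apply Theorem 2(i). ∎

### Proof of Proposition 3

Feasibility requires $\sum_jw'_jK_j\le w$. Both sides have total one, so they are equal. Draw $j$ from $w'$ and then $i$ from $K_j$. The sign vector $i$ is uniform.

Fix a coordinate $k$. Apply the rule to the restrictions of $w'$ to $\{j_k=1\}$ and to $\{j_k=-1\}$. Adding the two error bounds gives $\mathbb E[1-j_ki_k]\le1/2$. If $w'$ has $N$ nonzero entries, summing over $k$ and using the maximal inequality yields

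$$
M/2\le\mathbb E[j^\top i]\le\mathbb E\max_{l:\,w'_l>0}l^\top i\le\sqrt{2M\ln N}.
$$

Hence $\ln N\ge M/8$. ∎

### Proof of Theorem 3

We first bound the loss in Procedure Translate.

**Lemma 1.** *Let $|w^1|=|w^2|\le U$, and let all unit sizes in $w^2$ be at most $U/N$. Suppose the rule from $w^1$ to $w^2$ has error at most $\delta U$ on integer paths with at most $J$ terms. Take a deterministic integer policy of finite cost that uses $w^1$ and the large units. Under (A2), translating its small units increases its expected cost by at most $(2\alpha+3J(\delta+\rho))U\Gamma$.*

*Proof.* The procedure is non-anticipative. Its output $z$ is an integer path in $w^2$ with $z_t\ge\hat y_t$ and $|z_t|\ge|x_t|$. There are at most $J$ events, and $|x_t-\bar x_t|<U/J$. By the choice of tests, every vector $r$ satisfies $|\sum_ir_i|\le\|r\|\le|r|$.

*Rounding error.* Let $R=\max_t\|\hat y_t-y'_t\|$. Given the scenario, $y'_t$ takes at most $J+1$ values. For each value, the rounding errors are centered, independent across technologies, and lie in intervals of length $\sigma_i$. Over the technologies present in $w^2$, we have $\sum_i\sigma_i^2\le U^2/N$. The maximal inequality gives $\mathbb E[R\mid\xi]\le\rho U$.

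*Operating cost.* We have $\|x_t-\hat y_t\|\le(1/J+\delta+\alpha)U+R$. Replace $x_t$ by $z_t$ in (2.2). For $\lambda<\|b_{tk}\|_\infty$, the integrand increases by at most this amount, because $z_t\ge\hat y_t$. For $\lambda\ge\|b_{tk}\|_\infty$ it does not increase, because $|z_t|\ge|x_t|$. The expected operating cost therefore increases by at most

$$
(2\alpha+\delta+\rho)\,U\ \mathbb E\sum_{t,k}h_{tk}\|b_{tk}\|_\infty. \tag{S.5}
$$

*Investment cost.* Write $C(x)=\sum_ta_t^\top(x_t-x_{t-1})$ and $A=\max_t\|a_t\|_\infty$. For any adapted path,

$$
\mathbb E\,C(x)=\mathbb E\sum_t\big(a_t-\mathbb E[a_{t+1}\mid\mathcal F_t]\big)^\top x_t.
$$

By (A2), $\mathbb EC(\bar x)\le\mathbb EC(x)$. The paths $y$ and $\bar x$ change only at events, where their increments differ by at most $2\delta U$ in seminorm. Hence $C(y)\le C(\bar x)+2J\delta UA$. Also $C(y')\le C(y)+\alpha UA$ and $\mathbb E[C(\hat y)\mid\xi]=C(y')$.

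Suppose the protection step is triggered in period $\tau$. Then $C(z)\le C(\hat y)+A(|w^2|-|\hat y_\tau|)$, and

$$
|y_\tau|+\alpha\big(|w^2|-|y_\tau|\big)-R\ \le\ |\hat y_\tau|\ <\ |x_\tau|\ \le\ |y_\tau|+U/J+\delta U.
$$

It follows that

$$
|w^2|-|\hat y_\tau|\le|w^2|-|y_\tau|+R\le\frac{U/J+\delta U+R}\alpha+R.
$$

Since $1/(J\alpha)=\alpha$ and $1/\alpha\le J$, the expected investment cost increases by at most $(2\alpha+3J\delta+2J\rho)\,U\,\mathbb EA$. Adding (S.5) proves the lemma. ∎

*Cost of the policy.* Condition on the sample, and let $v'$ be the optimal value in Step 2 of Algorithm 1. Apply Lemma 1 to an optimal policy of the original model, with $w^1=w^\circ$ and $w^2=w'$. Randomization cannot improve on $v'$, so

$$
v'\le v^{\rm MS}+\big(2\alpha+3J(d(w^\circ,w')/U+\rho)\big)U\Gamma.
$$

The rule found in Step 3 has error at most $d(w',w^\circ)$. A second application of Lemma 1 bounds the expected cost of the returned policy by

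$$
v^{\rm MS}+\big(4\alpha+3J(D(w^\circ,w')/U+2\rho)\big)U\Gamma.
$$

Corollary 1(a) gives $\mathbb ED(w^\circ,w')\le16\rho U$. The expected excess cost is thus at most $(4\alpha+54J\rho)U\Gamma\le\varepsilon U\Gamma$. The returned policy always has at least the total capacity of the policy of Step 2, so it is feasible also when $q=\infty$.

*Running time.* The model in Step 2 has at most $2N$ candidate units. Its dynamic program has at most $4^N$ capacity states for each Markov state, and at most $4^N$ actions.

An integer path in $w'$ with $j$ terms is determined by stating when each of the $N$ units is built, if ever. So there are at most $(J+1)^{N+1}$ paths in Step 3. The linear program has one error variable, and $I$ further variables and $O(I+M)$ constraints for each path.

All computations therefore take time $(J+1)^{O(N)}\ell^{O(1)}$. Substituting the values of $J$ and $N$ gives the stated bound. ∎
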